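\documentclass[aps,pra,10pt,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,mathtools,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The optimal number of thermal states for constrained free energy minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jaynes' principle reduces the minimization of free energy under charge constraints to a search for the right chemical potentials. Each step of the search brings the system to equilibrium and measures its charges. The same search trains quantum Boltzmann machines, and at low temperature it solves semi-definite programs. We determine how many steps it needs, up to logarithmic factors. Let $J$ be the energy scale of the chemical potential terms, $T$ the temperature, and $\eps$ the desired error. We give a deterministic algorithm that uses $\widetilde O\big((J^2/(T\min\{T,\eps\}))^{1/3}\big)$ distinct thermal states. The charges need not commute, the bound is polylogarithmic in their number, and neither the bound nor the classical processing depends on the Hilbert space dimension. Boltzmann machine training therefore converges in relative entropy at the rate $N^{-3}$ in the number $N$ of steps, compared with $N^{-2}$ for accelerated gradient ascent. Energy minimization on $n$ qubits takes $\widetilde O((Jn/\eps)^{2/3})$ steps. We prove that the best of this algorithm and two textbook methods is optimal among deterministic algorithms at every temperature and accuracy. For energy minimization, we also prove a matching lower bound on the number of rounds of thermal state preparation. It holds for quantum algorithms that receive polynomially many thermal states per round and query the input in superposition. In particular, estimating the Kubo--Mori Hessian cannot improve the worst-case number of rounds by more than logarithmic factors.
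\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Among all states of a quantum system with prescribed expected charges, the one of least free energy is a grand canonical thermal state~\cite{Jaynes}. This is true whether or not the charges commute~\cite{Jaynes,NATS}. The principle fixes the form of the state, but leaves its chemical potentials to be found. The usual way to find them is by feedback: choose chemical potentials, let the system equilibrate, measure the charges, and choose again.

Liu, Minervini, Patel, and Wilde~\cite{LMPW} developed this loop into a framework for semi-definite optimization. They identified a semi-definite program (SDP) with an energy minimization problem, replaced energy by free energy at a low temperature, and tuned the chemical potentials by gradient ascent. Their framework gives a physical account of the matrix multiplicative weights method~\cite{AK} and of the quantum SDP solvers built on it~\cite{BS,Brandao,AG}. It has since been extended to other entropies~\cite{FD,BE,Caputo,ManyBody}. The same loop trains quantum Boltzmann machines~\cite{Amin,KW,CB}.

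The loop has a feature that most optimization algorithms lack. The controller handles only chemical potentials and expected charges, and never an object as large as the Hilbert space. This is why it can be run on a many-body system. Each pass, however, requires a new equilibrium state, and the passes must be made in sequence.

It is thus natural to ask how many passes are needed. Gradient ascent, Nesterov's acceleration, and cutting planes each give an upper bound, but they use only generic properties of the objective, such as concavity and smoothness. Does the fact that the objective is a \emph{free energy} allow a faster search? A related question was left open in~\cite{LMPW}: how much can be gained by also estimating the Hessian, which is the negative of the Kubo--Mori information matrix?

\subsection{Summary of contributions}

We answer the first question at every temperature, and we answer the second for the number of iterations in energy minimization. Let $c$ be the number of charges, $d$ the dimension, $n=\log_2 d$, and $J$ the energy scale defined in~\eqref{eq:J}. Table~\ref{tab} lists the upper bounds. The notation $\widetilde O$ hides powers of $\ln c$, $\ln(J/T)$, and $\ln(J/\eps)$. It never hides a power of~$n$.

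\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lcc}
Method & Free energy at temperature $T$ & Energy on $n$ qubits\\ \hline
Gradient ascent~\cite{LMPW} & $J^2/(T\eps)$ & $J^2n/\eps^2$\\
Accelerated gradient ascent~\cite{Nesterov} & $J/\sqrt{T\eps}$ & $J\sqrt n/\eps$\\
Mirror ascent~\cite{NY} & $J^2/\eps^2$ & $J^2/\eps^2$\\
Cutting planes~\cite{Vaidya,NOR} & $c$ & $c$\\
Algorithm~\ref{alg} & $\big(J^2/(T\min\{T,\eps\})\big)^{1/3}$ & $(Jn/\eps)^{2/3}$
\end{tabular}
\end{ruledtabular}
\caption{Number of distinct thermal states sufficient for error $\eps$, up to logarithmic factors. In each column, the minimum of the last three rows is never larger than the first two rows.}
\label{tab}
\end{table}

Theorem~\ref{thm:main} establishes the last row. Theorem~\ref{thm:lower} shows that, for free energy minimization, the minimum of the last three rows is optimal among deterministic algorithms. Theorem~\ref{thm:rounds} shows that, for energy minimization with many charges, the exponent $2/3$ of both $n$ and $1/\eps$ remains optimal for a much larger class of quantum algorithms, which includes second-order methods. At low temperature these results have a simple reading: the number of equilibrations grows as the two-thirds power of the inverse temperature.

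The algorithm rests on three observations:
\begin{enumerate}
\item Suppose that the new chemical potentials cannot be improved by moving toward an earlier choice. Then the relative entropy between the two thermal states is at most the gain in the objective, divided by $T$. Enforcing this for just two earlier choices per step ensures that all of the selected thermal states are dominated by one operator of small trace.
\item The measured charge vectors are then close to a low-dimensional space. More precisely, the matrix of their successive differences has small trace norm.
\item A volumetric cutting-plane method with an added entropy term pays only for the directions that these vectors occupy, even though those directions are not known in advance.
\end{enumerate}
The proof never compares Hessians at different points. It works with square roots of density matrices, and so it applies directly to non-commuting charges.

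Section~\ref{sec:problem} defines the problem and states the algorithm and the main theorem. Section~\ref{sec:analysis} bounds the number of iterations. Section~\ref{sec:apps} gives the consequences for energy minimization, SDPs, and Boltzmann machines, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:compare} discusses the closest earlier work, and Section~\ref{sec:conclusion} concludes. Detailed proofs are in the appendices.

\section{Minimizing free energy from thermal expectation values}
\label{sec:problem}

\subsection{Free energy minimization problem}

Let $H,Q_1,\ldots,Q_c$ be $d\times d$ Hermitian matrices, and let $q\in\mathbb R^c$. We write $\langle O\rangle_\rho=\Tr[O\rho]$ for expectation values, $S$ for the von Neumann entropy, and $D(\cdot\Vert\cdot)$ for the quantum relative entropy. For matrices, $\Vert\cdot\Vert$, $\Vert\cdot\Vert_1$, and $\Vert\cdot\Vert_2$ are the operator, trace, and Hilbert--Schmidt norms. As in~\cite{LMPW}, set
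\begin{equation}
Z_T(\mu)\coloneqq\Tr\big[e^{-(H-\mu\cdot Q)/T}\big],\qquad
\rho_T(\mu)\coloneqq\frac{e^{-(H-\mu\cdot Q)/T}}{Z_T(\mu)},\qquad
f(\mu)\coloneqq\mu\cdot q-T\ln Z_T(\mu).
\end{equation}
The Gibbs variational principle states that
\begin{equation}
f(\mu)=\min_\rho\big\{\langle H\rangle_\rho-TS(\rho)+\mu\cdot(q-\langle Q\rangle_\rho)\big\},
\label{eq:gibbs}
\end{equation}
where the minimum is over density matrices and is attained at $\rho_T(\mu)$. The least free energy $F_T$ of a state with $\langle Q\rangle_\rho=q$ equals $\sup_\mu f(\mu)$~\cite[Appendix~B]{LMPW}.

Fix a radius $r>0$ and an index $p\in\{1,2\}$, with dual index $p^*\in\{\infty,2\}$. The choice $p=2$ is that of~\cite{LMPW}, and $p=1$ is customary for multiplicative weights methods. Our task is the maximization
\begin{equation}
F_{T,r}\coloneqq\max_{\Vert\mu\Vert_p\le r}f(\mu).
\end{equation}
We have $F_{T,r}\le F_T$, with equality if $r$ bounds the norm of an optimal chemical potential vector. We assume that we know a number $J$ such that
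\begin{equation}
J\ge r\max_i\Vert Q_i-q_iI\Vert\quad(p=1),\qquad\qquad
J\ge r\,\Big\Vert\sum\nolimits_i(Q_i-q_iI)^2\Big\Vert^{1/2}\quad(p=2).
\label{eq:J}
\end{equation}
If the constraints are feasible and $p=2$, one can take $J^2=4r^2\sum_i\Vert Q_i\Vert^2$. Up to a constant, this is the parameter in the bounds of~\cite{LMPW}.

A \emph{thermal query} of accuracy $\nu$ takes a vector $\mu$ and returns a vector $\tilde Q\in\mathbb R^c$ with
\begin{equation}
r\,\big\Vert\tilde Q-\langle Q\rangle_{\rho_T(\mu)}\big\Vert_{p^*}\le\nu J.
\label{eq:query}
\end{equation}
The error may be adversarial. Our algorithm has no other access to $H$ or to the charges. In particular, it never needs the value of a partition function.

\subsection{Chemical potentials as a density matrix}
\label{sec:lift}

It is convenient to treat both norms at once. Let $\mathcal S_m$ be the set of real symmetric $m\times m$ density matrices, and write $\langle A,B\rangle=\Tr[A^{\mathsf T}B]$ for real matrices. Consider a block matrix
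\begin{equation}
U=\sum_{a,b}U_{ab}\otimes|a\rangle\!\langle b|,\qquad U_{ab}=U_{ba}=U_{ab}^\dagger,\qquad\Vert U\Vert\le J,
\label{eq:U}
\end{equation}
and set $U(A)\coloneqq\sum_{a,b}A_{ab}U_{ab}$ for every real $m\times m$ matrix $A$. We make the following choices, with all other blocks equal to zero.
\begin{itemize}
\item For $p=1$, take $m=2c$, $U_{ii}=-U_{c+i,c+i}=r(q_iI-Q_i)$, and $\mu_i(x)=r(x_{ii}-x_{c+i,c+i})$.
\item For $p=2$, take $m=c+1$, $U_{0i}=U_{i0}=r(q_iI-Q_i)$, and $\mu_i(x)=2rx_{0i}$.
\end{itemize}
In both cases $2\le m\le2c$, condition~\eqref{eq:U} follows from~\eqref{eq:J}, and $U(x)=\mu(x)\cdot(qI-Q)$. The map $x\mapsto\mu(x)$ sends $\mathcal S_m$ onto the ball $\Vert\mu\Vert_p\le r$. For $p=2$ this holds because $\sum_{i\geq1}x_{0i}^2\le x_{00}(1-x_{00})\le1/4$, and pure states attain equality in every direction.

From now on we write $f(x)$ for $f(\mu(x))$ and $\rho(x)$ for $\rho_T(\mu(x))$. In the description and analysis of the algorithm, we choose the unit of energy so that $J=1$. Then
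\begin{equation}
f(x)=-T\ln\Tr\big[e^{-(H+U(x))/T}\big],\qquad g(x)_{ab}\coloneqq\Tr[U_{ab}\,\rho(x)],
\end{equation}
and the real symmetric matrix $g(x)$ is the gradient of $f$. Both $U(x)$ and $g(x)$ are partial expectation values of $U$, so both have norm at most one. A thermal query provides a real symmetric $\tilde g$ with $\Vert\tilde g-g(x)\Vert\le\nu$.

Substituting $T\ln\rho(x)=f(x)I-H-U(x)$ into the definition of relative entropy gives
\begin{equation}
T\,D(\rho(x)\Vert\rho(y))=f(x)-f(y)+\langle g(x),y-x\rangle.
\label{eq:bregman}
\end{equation}
We use this identity together with the bound
\begin{equation}
D(\omega\Vert\tau)\ge-2\ln\Tr\big[\sqrt\omega\sqrt\tau\big]\ge\big\Vert\sqrt\omega-\sqrt\tau\big\Vert_2^2\eqqcolon h(\omega,\tau)^2.
\label{eq:hellinger}
\end{equation}
The first inequality is monotonicity of the Petz--R\'enyi relative entropy in its order, and the second is $-\ln z\ge1-z$.

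\subsection{Solution using a triangle search and cutting planes}

All thermal queries are made by the following subroutine, which approximately maximizes $f$ over a triangle.

\begin{lemma}[Triangle search]
\label{lem:triangle}
Let $0<T,\zeta\le1$ and $\nu=T\zeta^2/256$. Given $z_1,z_2,z_3\in\mathcal S_m$, a deterministic procedure $\mathtt{search}(z_1,z_2,z_3)$ makes $O(\ln(1/\nu))$ thermal queries of accuracy $\nu$. It returns a queried point $x$ in the convex hull of $z_1,z_2,z_3$, together with the reply $\tilde g$ at $x$, such that
\begin{equation}
\langle\tilde g,z_i-x\rangle\le\zeta\qquad\text{for }i=1,2,3.
\label{eq:stationary}
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:triangle}.\end{proof}

The algorithm runs in phases. A phase with parameter $\delta\le1/4$ reduces the error from $8\delta$ to $4\delta$. Define
\begin{equation}
\kappa\coloneqq\frac1{2400\ln(4/\delta)},\qquad\Gamma_\delta\coloneqq\frac1{\sqrt{T\min\{T,\delta\}}}.
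\label{eq:par1}
\end{equation}
Let $N$ be the least integer such that
\begin{equation}
N\ge\kappa^{-2}\quad\text{and}\quad N^{3/2}\ge2^{14}L^2\kappa^{-5/2}\,\Gamma_\delta\ln m,\qquad\text{where }L\coloneqq\lfloor\log_2N\rfloor+1,
\label{eq:par2}
\end{equation}
and set
\begin{equation}
\alpha\coloneqq(24\kappa)^2,\qquad\gamma\coloneqq\frac{\kappa N}{4\ln m},\qquad\zeta\coloneqq\frac\delta{2N},\qquad\nu\coloneqq\frac{T\zeta^2}{256}.
\label{eq:par3}
\end{equation}

Iteration $t$ has a \emph{center} $v_t\in\mathcal S_m$, an \emph{iterate} $x_t\in\mathcal S_m$, and the measured gradient $g_t$ at $x_t$. These define slacks and a search region:
\begin{equation}
s_j(x)\coloneqq\langle g_j,x-v_j\rangle,\qquad\mathcal C_t\coloneqq\{x\in\mathcal S_m:s_j(x)\ge\delta\text{ for all }j\le t\}.
\end{equation}
Since $\Vert g_j\Vert\le2$, every slack is at most $4$. For a real $m\times m$ matrix $P\ge0$, define the $t\times t$ matrices
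\begin{equation}
K_t(P)\coloneqq\big[\Tr[Pg_ig_j]\big]_{i,j\le t},\qquad\Sigma_t(x)\coloneqq\operatorname{diag}(s_1(x),\ldots,s_t(x)).
\end{equation}
Note that $K_t(P)$ is the Gram matrix of $g_1\sqrt P,\ldots,g_t\sqrt P$. Centers are chosen by minimizing the potential
\begin{equation}
V_t(x,P)\coloneqq\gamma\big(\ln m-S(x)\big)+\alpha\sum_{j\le t}\ln\frac4{s_j(x)}+\frac12\ln\det\!\big(I+\Sigma_t(x)^{-1}K_t(P)\Sigma_t(x)^{-1}\big).
\label{eq:V}
\end{equation}
This function is nondecreasing in $t$, and nondecreasing and concave in $P$. It is also convex in $x\in\mathcal C_t$, as shown in Appendix~\ref{app:potential}. The matrix $P$ serves as a metric, which grows as the centers move. Part of its growth is chosen from the set $\mathcal Y\coloneqq\{Y\text{ real}:Y\ge0,\ \Tr Y\le6\kappa/\gamma^2\}$.

Finally, let $\pi(t)$ be the integer obtained by changing the lowest nonzero binary digit of $t$ to zero. For example, $\pi(7)=6$, $\pi(6)=4$, and $\pi(4)=0$.

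\begin{algorithm}[H]
\caption{$\mathtt{minimize\_free\_energy}(T,\eps)$, in units with $J=1$}
\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $\hat x\leftarrow I/m$
\FOR{$\delta=1/4,1/8,\ldots$, up to and including the first value with $4\delta\le\eps$}
\STATE Set the parameters as in~\eqref{eq:par1}--\eqref{eq:par3}, and set $x_0\leftarrow\hat x$, $v_0\leftarrow0$, $v_1\leftarrow I/m$, $P_0\leftarrow0$
\FOR{$t=1,2,\ldots$}
\STATE $(x_t,g_t)\leftarrow\mathtt{search}(x_{t-1},x_{\pi(t)},v_t)$
\STATE Find either a probability vector $w$ with $\max_{x\in\mathcal S_m}\sum_{j\le t}w_js_j(x)\le3\delta$, or a point of $\mathcal S_m$ whose $t$ slacks are all at least $2\delta$. In the first case, set $\hat x\leftarrow x_t$ and end the phase.
\STATE $P_t'\leftarrow P_{t-1}+(L/\gamma)\big(\sqrt{v_t}-\sqrt{v_{\pi(t)}}\big)^2$
\STATE Find $v_{t+1}\in\mathcal C_t$ and $Y_t\in\mathcal Y$ such that $\max_{Y\in\mathcal Y}V_t(v_{t+1},P_t'+Y)\le\min_{x\in\mathcal C_t}V_t(x,P_t'+Y_t)+\kappa$
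\STATE $P_t\leftarrow P_t'+Y_t$
\ENDFOR
\ENDFOR
\RETURN $\hat\mu=\mu(\hat x)$, and the weights $w_j$ and vectors $\mu(x_j)$ of the last phase
\end{algorithmic}
\end{algorithm}

The objects requested in steps~6 and~8 exist by the minimax theorem. Both steps are classical computations on data that have already been measured.

\begin{theorem}
\label{thm:main}
Let $p\in\{1,2\}$, let $J$ satisfy~\eqref{eq:J}, and let $0<T,\eps\le J$. Algorithm~\ref{alg} makes
\begin{equation}
O\!\left(\left(\frac{J^2\ln^2(2c)}{T\min\{T,\eps\}}\right)^{1/3}\Lambda^5\right),\qquad\Lambda\coloneqq\ln\frac{4J^2\ln(2c)}{T\eps},
\label{eq:main}
\end{equation}
thermal queries. All of them are at temperature $T$, satisfy $\Vert\mu\Vert_p\le r$, and have accuracy $1/\operatorname{poly}(J/T,J/\eps,\ln(2c))$. The output $\hat\mu$ and the state $\bar\rho\coloneqq\sum_jw_j\rho(x_j)$ satisfy
\begin{equation}
f(\hat\mu)\le F_{T,r}\le\langle H\rangle_{\bar\rho}-TS(\bar\rho)+r\Vert q-\langle Q\rangle_{\bar\rho}\Vert_{p^*}\le f(\hat\mu)+\eps.
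\label{eq:guarantee}
\end{equation}
Apart from the queries, the algorithm uses $\operatorname{poly}(c,J/T,J/\eps)$ arithmetic operations. None of these bounds depends on $d$ or on $H$.
\end{theorem}
\begin{proof}See Section~\ref{sec:analysis} and Appendix~\ref{app:main}.\end{proof}

\section{Analysis of the number of iterations in Algorithm~\ref{alg}}
\label{sec:analysis}

Fix a phase that starts with $f(x_0)\ge F_{T,r}-8\delta$. We show that it ends within $N$ iterations. The first tool is an operator form of the dyadic argument of Rademacher and Menshov~\cite{RM}. We apply it twice, once to the thermal states and once to the centers.

\begin{lemma}[Common majorant]
\label{lem:majorant}
Let $\omega_1,\ldots,\omega_t$ be density matrices, where $t\le N$. Set $\omega_0\coloneqq0$ and
\begin{equation}
\Omega\coloneqq L\sum_{j=1}^t\big(\sqrt{\omega_j}-\sqrt{\omega_{\pi(j)}}\big)^2.
\end{equation}
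Then $\omega_j\le\Omega$ for all $j$. Suppose further that there are numbers $a_1\le\cdots\le a_t\le a_1+B$ with $h(\omega_j,\omega_{\pi(j)})^2\le a_j-a_{\pi(j)}$ whenever $\pi(j)\ge1$. Then $\Tr\Omega\le L^2(1+B)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:majorant}.\end{proof}

The next lemma contains the thermodynamic part of the argument. Its left-hand side is a measure of the dimension spanned by the measured gradients, at resolution $\delta$ and in the metric $P$. The bound holds for all metrics at once.

\begin{lemma}[Effective dimension]
\label{lem:dimension}
For every iteration $t\le N$ and every real $P\ge0$,
\begin{equation}
\ln\det\!\big(I+\delta^{-2}K_t(P)\big)\le\frac{\kappa N}4+2\ln\frac1\delta+\frac{256L\Gamma_\delta}\kappa\sqrt{\Tr P}.
\label{eq:dimension}
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:dimension}.\end{proof}

The third lemma contains the cutting-plane part. Define $\Phi_t\coloneqq\min_{x\in\mathcal C_t}V_t(x,P_t)$, so that $\Phi_0=0$.

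\begin{lemma}[Growth of the potential]
\label{lem:potential}
If the phase has not ended by iteration $t\le N$, then $\Phi_t\ge\Phi_{t-1}+\kappa$. Moreover,
\begin{equation}
h(v_i,v_j)^2\le\frac6\gamma(\Phi_{j-1}-\Phi_{i-1})\qquad\text{for }1\le i<j\le t.
\label{eq:centers}
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:potential}.\end{proof}

Now suppose that the phase does not end in any of its first $N$ iterations. Lemma~\ref{lem:potential} gives $\Phi_N\ge\kappa N$. We obtain a contradiction by proving inductively that $\Phi_t<\kappa N$ for all $t\le N$.

Assume that $\Phi_{t-1}<\kappa N$. By~\eqref{eq:centers}, Lemma~\ref{lem:majorant} applies to $v_1,\ldots,v_t$ with $B=6\kappa N/\gamma=24\ln m$. Adding the traces of $Y_1,\ldots,Y_t$, we find that
\begin{equation}
\Tr P_t\le\frac{L^2(1+24\ln m)}\gamma+\frac{6\kappa N}{\gamma^2}\le\frac{50L^2\ln m}\gamma=\frac{200L^2\ln^2m}{\kappa N}.
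\end{equation}
By~\eqref{eq:par2}, the last term of~\eqref{eq:dimension} at $P=P_t$ is therefore at most
\begin{equation}
\frac{3840\,L^2\,\Gamma_\delta\ln m}{\kappa^{3/2}\sqrt N}\le\frac{\kappa N}4.
\label{eq:balance}
\end{equation}
Also $2\ln(1/\delta)\le1/(1200\kappa)\le\kappa N/1200$. Hence the right-hand side of~\eqref{eq:dimension} is less than $\kappa N$. The set $\mathcal C_t$ is nonempty and its slacks are at least $\delta$, so
\begin{equation}
\Phi_t\le\gamma\ln m+\alpha N\ln\frac4\delta+\frac12\ln\det\!\big(I+\delta^{-2}K_t(P_t)\big)<\frac{\kappa N}4+\frac{\kappa N}4+\frac{\kappa N}2=\kappa N.
\end{equation}
This completes the induction, and so the phase ends within $N$ iterations. The exponent $2/3$ comes from~\eqref{eq:balance}, which balances $\Gamma_\delta/\sqrt N$ against $N$.

\section{Energy minimization, semi-definite optimization, and learning}
\label{sec:apps}

\subsection{Energy minimization}

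Assume that the constraints are feasible, and let $E\coloneqq\min_\rho\{\langle H\rangle_\rho:\langle Q\rangle_\rho=q\}$. We call $r$ a \emph{dual radius} if
\begin{equation}
E=\max_{\Vert\mu\Vert_p\le r}\big\{\mu\cdot q+\lambda_{\min}(H-\mu\cdot Q)\big\}.
\label{eq:radius}
\end{equation}

\begin{corollary}
\label{cor:energy}
Let $r$ be a dual radius, $d\ge2$, and $0<\eps\le J$. Run Algorithm~\ref{alg} with temperature $T=\eps/(2\ln d)$ and error $\eps/2$. It makes $\widetilde O\big((J\ln d/\eps)^{2/3}\big)$ thermal queries, and
\begin{equation}
\big|\hat\mu\cdot q+\langle H-\hat\mu\cdot Q\rangle_{\rho_T(\hat\mu)}-E\big|\le\eps,\qquad
\langle H\rangle_{\bar\rho}+r\Vert q-\langle Q\rangle_{\bar\rho}\Vert_{p^*}\le E+\eps.
\end{equation}
\end{corollary}
\begin{proof}
Since $0\le TS\le\eps/2$, Eqs.~\eqref{eq:gibbs} and~\eqref{eq:radius} give $E-\eps/2\le F_{T,r}\le E$. Also $\hat\mu\cdot q+\langle H-\hat\mu\cdot Q\rangle_{\rho_T(\hat\mu)}=f(\hat\mu)+TS(\rho_T(\hat\mu))$. Both claims now follow from~\eqref{eq:guarantee}.
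\end{proof}

The same proof works if, as in~\cite{LMPW}, $r$ instead bounds an optimal chemical potential vector at the working temperature.

\subsection{Semi-definite optimization}

Consider minimizing $\Tr[CX]$ over $X\ge0$ with $\Tr X\le R$ and $\Tr[A_iX]=b_i$ for $i=1,\ldots,c$. The optimal value is $R$ times the minimum energy for $H=C\oplus[0]$, $Q_i=A_i\oplus[0]$, and $q=b/R$; see~\cite{Brandao} and~\cite[Lemma~1]{LMPW}. Suppose that the program is feasible, that $\Vert A_i\Vert\le1$, and that $r$ is a dual radius for $p=1$. Then we can take $J=2r$, and Corollary~\ref{cor:energy} solves the SDP to error $\eps$ with
\begin{equation}
\widetilde O\big((Rr\ln d/\eps)^{2/3}\big)
\end{equation}
distinct thermal states. On a classical computer, each query costs one matrix exponential and two passes over the input. No other step of the search involves a matrix of that size.

\subsection{Quantum Boltzmann machine learning}

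Let $\tau$ be a target state, and set $q=\langle Q\rangle_\tau$ and $T=1$. Then
\begin{equation}
D(\tau\Vert\rho_1(\mu))=\langle H\rangle_\tau-S(\tau)-f(\mu).
\end{equation}
Maximizing $f$ is thus the same as training a fully visible quantum Boltzmann machine in relative entropy~\cite{KW,CB}. For $\eps\le1\le J$, Theorem~\ref{thm:main} gets within $\eps$ of the best model of norm at most $r$ after $\widetilde O((J^2/\eps)^{1/3})$ parameter settings. Equivalently, the excess relative entropy after $N$ settings is $\widetilde O(J^2/N^3)$. With commuting charges, this is a statement about maximum likelihood estimation in classical exponential families.

\subsection{Hybrid quantum--classical implementation}

A thermal query can be answered by measuring each charge on copies of $\rho_T(\mu)$. We have $\Vert Q_i-q_iI\Vert\le J/r$, and an error of $\nu J/(r\sqrt c)$ per charge suffices for~\eqref{eq:query}. By Hoeffding's inequality, $O(c^2\nu^{-2}\ln(2c/\eta))$ copies achieve this with probability at least $1-\eta$. A union bound over the queries then gives a hybrid quantum--classical algorithm with polynomially many samples. Its number of feedback rounds is~\eqref{eq:main}, and each round uses copies of a single thermal state.

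\section{Lower bounds for first- and second-order methods}
\label{sec:lower}

\subsection{Algorithms that use expectation values}

Our first lower bound covers every temperature and accuracy. The algorithm may use exact thermal queries, with any chemical potentials and at any temperatures.

\begin{theorem}
\label{thm:lower}
Let $p=2$ and $0<T,\eps\le J$. Suppose that a deterministic algorithm accesses the system only through exact thermal queries, and that it finds $\hat\mu$ with $f(\hat\mu)\ge F_{T,r}-\eps$ for every system with $c$ charges that satisfies~\eqref{eq:J}. Then, for some system with commuting charges, its number of queries is at least
\begin{equation}
\frac1{600}\min\left\{c,\ \frac{J^2}{\eps^2},\ \left(\frac{J^2}{T\min\{T,\eps\}}\right)^{1/3}\right\}-1.
\label{eq:lower}
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Up to logarithmic factors, the three terms in~\eqref{eq:lower} are attained by cutting planes~\cite{Vaidya,NOR}, mirror ascent~\cite{NY}, and Algorithm~\ref{alg}. This determines the deterministic query complexity. Since the hard systems are classical, non-commutation of the charges costs at most logarithmic factors in the worst case.

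\subsection{Second-order and general quantum algorithms}

A copy of a thermal state contains more information than its expected charges, and a quantum algorithm can also query the input matrices directly. We now allow both resources.

Choose units with $r=J=1$, and consider systems that are diagonal in a known basis $\{|z\rangle\}$. Let $e_z$ be the list of eigenvalues of $H,Q_1,\ldots,Q_c$ at $z$. An \emph{$(M,\beta)$-algorithm} is a quantum algorithm with unlimited computational power and the following two kinds of access.
\begin{enumerate}
\item In each \emph{round}, it submits a classical list of pairs $(T,\mu)$ with $T>0$ and $\Vert\mu\Vert_2/T\le\beta$. It receives one copy of $\rho_T(\mu)$ for each pair, and at most $M$ copies in total.
\item At any time, and at most $M$ times in total, it applies a unitary $\sum_z|z\rangle\!\langle z|\otimes O(e_z)$, where $O$ is a unitary-valued function of its choice. This includes querying matrix entries in superposition and evolving under $H-\mu\cdot Q$.
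\end{enumerate}

\begin{theorem}
\label{thm:rounds}
Let $p=2$, $r=J=1$, $0<\eps\le1/24$, $\beta\ge1$, and $M\ge1/\eps$. Suppose that $d\ge2(10M)^{12}$ and $c\ge\eps^{-2}+2\beta^2\ln(200M^3)$. Consider an $(M,\beta)$-algorithm that estimates $E$ within $\eps$, with probability at least $2/3$, for every diagonal system satisfying~\eqref{eq:J} and~\eqref{eq:radius}. Its worst-case number of rounds is
\begin{equation}
\Omega\!\left(\min\left\{\frac1{\eps^2},\ \left(\frac{\ln d}{\eps\ln M}\right)^{2/3}\right\}\right).
\end{equation}
The same bound holds for $p=1$ with $r=\sqrt c$ and $J=\sqrt{2\ln(200c^2)}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rounds}.\end{proof}

Let $1/\eps$ and $\beta$ be polynomial in $n$, and let $c$ be a sufficiently large polynomial in $n$. For large $n$, the hypotheses then hold with any $M=\operatorname{poly}(c,n)$. In this many-body regime, Corollary~\ref{cor:energy} is optimal up to logarithmic factors when $n\le(J/\eps)^2$, and mirror ascent is optimal otherwise.

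For a diagonal system, the Kubo--Mori matrix is the covariance matrix of the charges divided by $T$. A single round with polynomially many copies estimates this covariance, and all cumulants of any fixed order, to inverse-polynomial accuracy. Theorem~\ref{thm:rounds} therefore applies to every method driven by such estimates at polynomially bounded $\Vert\mu\Vert_2/T$, including the Newton iteration proposed in~\cite{LMPW}. In the worst case, such a method needs as many iterations for energy minimization as the best first-order method, up to logarithmic factors.

\section{Comparison to smoothing, matrix games, and cutting-plane methods}
\label{sec:compare}

Methods based on matrix multiplicative weights use $O((Rr/\eps)^2\ln d)$ thermal states~\cite{AK,AG}. Nesterov's smoothing~\cite{Nesterov} and Nemirovski's mirror-prox method~\cite{MirrorProx} reduce the dependence on the error to $1/\eps$. To our knowledge, this was the best published dependence for a method that uses only thermal expectation values and whose iteration count is polylogarithmic in $c$ and $d$. Interior-point methods, such as that of~\cite{SZ}, depend logarithmically on $1/\eps$. Their iteration counts are polynomial in $c$ or $d$, and they operate on $d\times d$ matrices.

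The closest earlier work concerns classical matrix games. Karmarkar, O'Carroll, and Sidford~\cite{KOS} solve $\ell_1$--$\ell_1$ and $\ell_2$--$\ell_1$ games with $\eps^{-2/3}$ matrix--vector products, up to logarithmic factors; see also~\cite{KOS2}. Matching lower bounds are due to Kornowski and Shamir~\cite{KS} and, for randomized algorithms, to Wu and Fang~\cite{WF}. In our terms, these results concern commuting charges at zero temperature. Their algorithms may choose any distribution on the $d$ basis states, may read all $d$ energy levels, and store vectors of length $d$. None of this is available to the controller of a many-body system. A thermal query can be simulated by two matrix--vector products, so our upper bound holds under a weaker form of access. It also covers non-commuting charges and all temperatures, with no dependence on $d$. The idea of tying the current point to earlier points on several time scales is borrowed from the prox multi-point method of~\cite{KOS}.

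For commuting charges, the scaling $(J/T)^{2/3}$ also arises in the ball acceleration method of Carmon \emph{et al.}~\cite{Ball}. That method solves linear systems in the Hessian, and it relies on the Hessian changing only by a constant factor within small balls. Algorithm~\ref{alg} uses no Hessian information.

Several ingredients of our proofs are classical. The volumetric barrier is due to Vaidya~\cite{Vaidya}, and its combination with a logarithmic barrier is studied in~\cite{Anstreicher}. Low-dimensional searches have long been used for acceleration~\cite{NY}, and Bubeck and Lee~\cite{BL} combine line searches with volumetric centers. A regularized volumetric method appears in~\cite{AllDim}, and Gladin~\cite{Gladin} gives a cutting-plane method on a Euclidean ball that adapts to low-dimensional gradients. Our lower bounds use the resisting oracle of~\cite{NY}, hidden random directions as in~\cite{Parallel}, and the hybrid argument of~\cite{BBBV}. What we add is the effective dimension bound for thermal states in Lemma~\ref{lem:dimension}, the growing metric in Lemma~\ref{lem:potential}, and the use of degeneracy to hide energy levels at all temperatures in Theorem~\ref{thm:rounds}.

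\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary}

We determined, up to logarithmic factors, how many thermal states a deterministic controller needs in order to find the chemical potentials in Jaynes' principle. The answer is the minimum in~\eqref{eq:lower}. The gain over accelerated gradient ascent comes from~\eqref{eq:bregman}: progress in free energy limits how far the state moves, and this limits the directions in which the charges respond. For energy minimization, the resulting number of rounds is also optimal against second-order and quantum algorithms.

\subsection{Discussion}

Our bounds count distinct thermal states and rounds of feedback. They do not reduce the cost of preparing a low-temperature state. The total number of copies is polynomial, but we do not claim that it improves on~\cite{LMPW,AG}. The constants and logarithmic factors were chosen to keep the proofs short.

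The proof of Theorem~\ref{thm:main} uses the charges only through~\eqref{eq:U}. It therefore also covers inequality constraints for $p=1$, by keeping one of the two diagonal blocks of a charge and adding a zero block.

\subsection{Future directions}

It would be useful to know whether the optimal number of rounds can be achieved with only $\widetilde O(J^2/\eps^2)$ measured copies. This would call for a version of Lemma~\ref{lem:potential} that averages statistical errors across rounds.

For $\eps\ll T$, our lower bound covers only deterministic first-order algorithms. Accurate Hessians are known to help in this regime when the charges commute~\cite{Ball}, and the best trade-off between rounds and samples there is not settled by our results.

Finally, Lemma~\ref{lem:dimension} does not depend on how the centers are chosen. A simpler rule than step~8, perhaps a quasi-Newton update, might attain the same rate at a much lower classical cost.

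\appendix

\section{Proof of Lemma~\ref{lem:triangle}}
\label{app:triangle}

We first record a smoothness bound. Let $\mathcal D\coloneqq D(\rho(x)\Vert\rho(y))+D(\rho(y)\Vert\rho(x))$. By~\eqref{eq:bregman} and Pinsker's inequality,
\begin{equation}
T\mathcal D=\Tr\big[U(y-x)(\rho(x)-\rho(y))\big]\le\Vert U(y-x)\Vert\sqrt{\mathcal D}.
\end{equation}
Thus $T\mathcal D\le\Vert U(y-x)\Vert^2/T$. Using~\eqref{eq:bregman} again, for $x,z\in\mathcal S_m$ and $0\le\theta\le1$ we obtain
\begin{equation}
f(x+\theta(z-x))\ge f(x)+\theta\langle g(x),z-x\rangle-4\theta^2/T.
\label{eq:smooth}
\end{equation}

The procedure is the center-of-gravity method in the plane. Parameterize the convex hull of $z_1,z_2,z_3$ by the triangle of barycentric coordinates. Maintain a convex polygon, initially the whole triangle. Query the point $x$ that corresponds to the centroid of the polygon, and stop if the reply $\tilde g$ satisfies~\eqref{eq:stationary}. Otherwise, keep the part of the polygon whose points $y$ satisfy $\langle\tilde g,y-x\rangle\ge0$, and repeat. This is a cut by a line through the centroid, so it keeps at most $5/9$ of the area~\cite{Grunbaum}.

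Let $y^*$ maximize $f$ on the convex hull. If the test fails at $x$, then $\langle g(x),z_i-x\rangle>\zeta-2\nu\ge\zeta/2$ for some $i$. Concavity and~\eqref{eq:smooth} with $\theta=T\zeta/16$ give
\begin{equation}
\langle g(x),y^*-x\rangle\ge f(y^*)-f(x)\ge T\zeta^2/64=4\nu.
\end{equation}
For $y=(1-\nu)y^*+\nu z$, with $z$ anywhere in the convex hull, it follows that $\langle\tilde g,y-x\rangle\ge4\nu-2\nu-2\nu=0$. So a triangle of relative area $\nu^2$ survives every cut. The number $k$ of failed tests therefore satisfies $(5/9)^k\ge\nu^2$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:majorant}}
\label{app:majorant}

Set $\Delta_j\coloneqq\sqrt{\omega_j}-\sqrt{\omega_{\pi(j)}}$. The sequence $j,\pi(j),\pi(\pi(j)),\ldots$ reaches zero in at most $L$ steps. Hence $\sqrt{\omega_j}$ is a sum of at most $L$ of the $\Delta_i$, with distinct indices. For Hermitian $X_1,\ldots,X_k$,
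\begin{equation}
k\sum_iX_i^2-\Big(\sum_iX_i\Big)^2=\sum_{i<i'}(X_i-X_{i'})^2\ge0.
\label{eq:square}
\end{equation}
This proves that $\omega_j\le\Omega$.

The difference $j-\pi(j)$ is a power of two and takes at most $L$ values. For each value, the corresponding intervals $(\pi(j),j]$ are disjoint. At most one of them has $\pi(j)=0$, and it contributes $\Tr\Delta_j^2=1$. The others contribute at most $\sum_j(a_j-a_{\pi(j)})\le B$ in total. Therefore $\Tr\Omega\le L^2(1+B)$.

\section{Proof of Lemma~\ref{lem:dimension}}
\label{app:dimension}

\subsection{Motion of the thermal states}

Write $\rho_j\coloneqq\rho(x_j)$, and set
\begin{equation}
a_j\coloneqq\frac{f(x_j)+2\zeta j}T,\qquad B\coloneqq\frac{9\delta}T.
\end{equation}
For $i\in\{j-1,\pi(j)\}$, Eq.~\eqref{eq:stationary} gives $\langle g(x_j),x_i-x_j\rangle\le\zeta+2\nu\le2\zeta$. By~\eqref{eq:bregman} and~\eqref{eq:hellinger},
\begin{equation}
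h(\rho_j,\rho_i)^2\le D(\rho_j\Vert\rho_i)\le a_j-a_i\qquad\text{for }i\in\{j-1,\pi(j)\}.
\label{eq:motion}
\end{equation}
In particular, $a_j$ is nondecreasing. Also $a_t-a_0\le(8\delta+2\zeta N)/T=B$. Summing~\eqref{eq:motion} and applying Lemma~\ref{lem:majorant}, we obtain an operator $\Omega$ with
\begin{equation}
\sum_{j=2}^th(\rho_j,\rho_{j-1})^2\le B,\qquad\rho_1,\ldots,\rho_t\le\Omega,\qquad\Tr\Omega\le L^2(1+B).
\label{eq:budget}
\end{equation}

\subsection{Trace norm of the gradient differences}

Regard real $m\times m$ matrices as vectors in $\mathbb R^{m^2}$. Let $W_0$ be the matrix with rows $(g(x_j)-g(x_{j-1}))\sqrt P$, for $2\le j\le t$. By duality of the trace and operator norms, there is a real matrix $\mathsf E$ with rows $e_j$ and $\Vert\mathsf E\Vert\le1$ such that
\begin{equation}
\Vert W_0\Vert_1=\sum_{j=2}^t\big\langle e_j,(g(x_j)-g(x_{j-1}))\sqrt P\big\rangle=\sum_{j=2}^t\Tr[A_j(\rho_j-\rho_{j-1})],\qquad A_j\coloneqq U\big(e_j\sqrt P\big).
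\end{equation}
Each $A_j$ is Hermitian, being a real combination of the Hermitian blocks of $U$.

We claim that $\sum_jA_j^2\le(\Tr P)I$. For $\varphi\in\mathbb C^d$, define
\begin{equation}
\chi_{ak}\coloneqq\sum_b(\sqrt P)_{bk}U_{ab}\varphi=(I\otimes\langle a|)\,U\big(\varphi\otimes\sqrt P|k\rangle\big).
\end{equation}
Then $A_j\varphi=\sum_{a,k}(e_j)_{ak}\chi_{ak}$. Since $\mathsf E\otimes I$ and $U$ are contractions,
\begin{equation}
\sum_j\Vert A_j\varphi\Vert^2\le\sum_{a,k}\Vert\chi_{ak}\Vert^2=\sum_k\big\Vert U\big(\varphi\otimes\sqrt P|k\rangle\big)\big\Vert^2\le\Vert\varphi\Vert^2\Tr P,
\end{equation}
as claimed.

Let $\psi_j\coloneqq\sqrt{\rho_j}$, so that $\rho_j-\rho_{j-1}=\psi_j(\psi_j-\psi_{j-1})+(\psi_j-\psi_{j-1})\psi_{j-1}$. By~\eqref{eq:budget}, both $\Vert A_j\psi_j\Vert_2^2$ and $\Vert\psi_{j-1}A_j\Vert_2^2$ are at most $\Tr[A_j^2\Omega]$. Two applications of the Cauchy--Schwarz inequality give
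\begin{equation}
\Vert W_0\Vert_1\le2\sum_{j=2}^t\sqrt{\Tr[A_j^2\Omega]}\;h(\rho_j,\rho_{j-1})\le2\sqrt{B\,\Tr P\,\Tr\Omega}\le2L\sqrt{B(1+B)\Tr P}.
\end{equation}

Let $W_1$ be defined like $W_0$, but with the measured gradients $g_j$. Each row changes by at most $2\nu\sqrt{\Tr P}$ in Euclidean norm, and $2N\nu\le\delta\le B$. Also $B(1+B)\le90\delta^2\Gamma_\delta^2$. Hence
\begin{equation}
\Vert W_1\Vert_1\le3L\sqrt{B(1+B)\Tr P}\le30L\,\delta\,\Gamma_\delta\sqrt{\Tr P}.
\label{eq:nuclear}
\end{equation}

\subsection{From differences to the determinant}

Let $\Xi$ have rows $\xi_j\coloneqq g_j\sqrt P$ for $1\le j\le t$, so that $K_t(P)=\Xi\Xi^{\mathsf T}$. Let $\mathsf D$ be the $t\times t$ matrix with $1$ on the diagonal, $-1$ just below it, and zeros elsewhere. Then $W\coloneqq\mathsf D\Xi$ consists of the row $\xi_1$ followed by $W_1$.

Set $\vartheta\coloneqq\kappa/8$ and $\mathsf M\coloneqq(\mathsf D+\vartheta I)(\mathsf D+\vartheta I)^{\mathsf T}$. Since $\mathsf D+\mathsf D^{\mathsf T}\ge0$, we have $\mathsf M\ge\mathsf D\mathsf D^{\mathsf T}+\vartheta^2I$. Also $\det\mathsf D=1$ and $\det\mathsf M=(1+\vartheta)^{2t}\le e^{\kappa N/4}$. Therefore
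\begin{equation}
\det\!\Big(I+\frac{K_t(P)}{\delta^2}\Big)=\det\!\Big(\mathsf D\mathsf D^{\mathsf T}+\frac{WW^{\mathsf T}}{\delta^2}\Big)\le\det\!\Big(\mathsf M+\frac{WW^{\mathsf T}}{\delta^2}\Big)\le e^{\kappa N/4}\det\!\Big(I+\frac{W^{\mathsf T}W}{\vartheta^2\delta^2}\Big).
\label{eq:det1}
\end{equation}
We separate the first row of $W$ by the matrix determinant lemma, and then use $\ln(1+z^2)\le z$ for $z\ge0$. This gives
\begin{equation}
\ln\det\!\Big(I+\frac{W^{\mathsf T}W}{\vartheta^2\delta^2}\Big)\le\ln\!\Big(1+\frac{\Vert\xi_1\Vert_2^2}{\vartheta^2\delta^2}\Big)+\frac{\Vert W_1\Vert_1}{\vartheta\delta}\le2\ln\frac1\delta+\frac{16+240L\Gamma_\delta}\kappa\sqrt{\Tr P},
\label{eq:det2}
\end{equation}
where we used $\Vert\xi_1\Vert_2\le2\sqrt{\Tr P}$ and~\eqref{eq:nuclear}. Since $L\Gamma_\delta\ge1$, Eqs.~\eqref{eq:det1} and~\eqref{eq:det2} imply~\eqref{eq:dimension}.

\section{Proof of Lemma~\ref{lem:potential}}
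\label{app:potential}

\subsection{Convexity of the potential}

\begin{lemma}
\label{lem:midpoint}
Let $x,v\in\mathcal C_t$ and $\bar x\coloneqq(x+v)/2$, and let $P\ge0$ be real. Define
\begin{equation}
\theta_j\coloneqq\frac{s_j(x)-s_j(v)}{2s_j(\bar x)},\qquad\bar K\coloneqq\Sigma_t(\bar x)^{-1}K_t(P)\Sigma_t(\bar x)^{-1},\qquad\Pi\coloneqq\bar K(I+\bar K)^{-1}.
\end{equation}
Then
\begin{equation}
V_t(x,P)+V_t(v,P)-2V_t(\bar x,P)\ge\frac\gamma2h(x,v)^2+\sum_{j\le t}(\alpha+\Pi_{jj})\theta_j^2.
\end{equation}
\end{lemma}
\begin{proof}
We treat the three terms of~\eqref{eq:V} in turn. By~\eqref{eq:hellinger} and the triangle inequality,
\begin{equation}
2S(\bar x)-S(x)-S(v)=D(x\Vert\bar x)+D(v\Vert\bar x)\ge\tfrac12h(x,v)^2.
\end{equation}
Next, $s_j(x)=(1+\theta_j)s_j(\bar x)$ and $s_j(v)=(1-\theta_j)s_j(\bar x)$. So the logarithmic barrier contributes $-\alpha\sum_j\ln(1-\theta_j^2)\ge\alpha\sum_j\theta_j^2$.

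For the last term, give each subset $\mathcal I\subseteq\{1,\ldots,t\}$ the probability $\det\bar K_{\mathcal I}/\det(I+\bar K)$, where $\bar K_{\mathcal I}$ is the principal submatrix. By Cramer's rule, $\Pr[j\notin\mathcal I]=[(I+\bar K)^{-1}]_{jj}$, and hence $\Pr[j\in\mathcal I]=\Pi_{jj}$. Expanding in principal minors and using Jensen's inequality, we find that
\begin{equation}
\frac12\ln\frac{\det\big(I+\Sigma_t(x)^{-1}K_t(P)\Sigma_t(x)^{-1}\big)}{\det(I+\bar K)}=\frac12\ln\mathbb E\prod_{j\in\mathcal I}(1+\theta_j)^{-2}\ge-\sum_j\Pi_{jj}\ln(1+\theta_j).
\end{equation}
The same holds for $v$, with $-\theta_j$ in place of $\theta_j$. The two bounds add up to at least $\sum_j\Pi_{jj}\theta_j^2$.
\end{proof}

In particular, the continuous function $V_t(\cdot,P)$ is convex on $\mathcal C_t$.

\subsection{Growth in one iteration}

Step~8 of Algorithm~\ref{alg}, or the choice of $v_1$ when $j=1$, ensures that
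\begin{equation}
V_{j-1}(v_j,P_{j-1})\le\Phi_{j-1}+\kappa.
\label{eq:nearmin}
\end{equation}
Write $v\coloneqq v_t$ and $x\coloneqq v_{t+1}$. Both points lie in $\mathcal C_{t-1}$. Suppose for a contradiction that $\Phi_t<\Phi_{t-1}+\kappa$. By step~8 and the monotonicity of $V$, every $P=P_t'+Y$ with $Y\in\mathcal Y$ then satisfies
\begin{equation}
\Phi_{t-1}\le V_{t-1}(x,P_{t-1})\le V_{t-1}(x,P)\le V_t(x,P)<\Phi_{t-1}+2\kappa.
\label{eq:chain}
\end{equation}
Apply Lemma~\ref{lem:midpoint} to $V_{t-1}(\cdot,P_{t-1})$, and keep its notation $\bar x,\theta,\bar K,\Pi$. With $\Delta\coloneqq\sqrt x-\sqrt v$, Eqs.~\eqref{eq:nearmin} and~\eqref{eq:chain} give
\begin{equation}
\frac\gamma2\Vert\Delta\Vert_2^2+\sum_{j<t}(\alpha+\Pi_{jj})\theta_j^2\le3\kappa.
\label{eq:small}
\end{equation}

\emph{Choice of the metric.} By~\eqref{eq:small}, $Y\coloneqq\Delta^2/\gamma$ belongs to $\mathcal Y$. Fix $P\coloneqq P_t'+Y$ and $\xi_j\coloneqq g_j\sqrt P$. The first part of Lemma~\ref{lem:majorant} gives $P_t'\ge v/\gamma$. So by~\eqref{eq:square},
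\begin{equation}
(\sqrt x+\sqrt v)^2=(2\sqrt v+\Delta)^2\le8v+2\Delta^2\le8\gamma P.
\end{equation}
Hence $\sqrt x+\sqrt v=\sqrt P\,G$ for some real $G$ with $\Vert G\Vert^2\le8\gamma$. Set $u\coloneqq\frac12(G\Delta)^{\mathsf T}$. Every real symmetric $g$ satisfies $\langle g,x-v\rangle=\Tr[g(\sqrt x+\sqrt v)\Delta]$, and therefore
\begin{equation}
\langle\xi_j,u\rangle=\tfrac12\langle g_j,x-v\rangle\quad\text{for all }j\le t,\qquad\Vert u\Vert_2^2\le2\gamma\Vert\Delta\Vert_2^2\le12\kappa.
\label{eq:u}
\end{equation}
Thus $\langle\xi_j,u\rangle=\theta_js_j(\bar x)$ for $j<t$, and $\langle\xi_t,u\rangle=s_t(x)/2$.

\emph{The old slacks change little.} We show that $|\theta_j|\le1/2$ for all $j<t$. Abbreviate $\Sigma\coloneqq\Sigma_{t-1}(x)$ and $\bar\Sigma\coloneqq\Sigma_{t-1}(\bar x)$. We have $\Sigma^2+K_{t-1}(P)\ge\Sigma^2+K_{t-1}(P_{t-1})$, and by~\eqref{eq:chain} the ratio of their determinants is at most $e^{4\kappa}$. So every generalized eigenvalue of this pair lies in $[1,e^{4\kappa}]$. Together with~\eqref{eq:u} and $\Sigma\le2\bar\Sigma$, this gives
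\begin{equation}
(\bar\Sigma\theta)(\bar\Sigma\theta)^{\mathsf T}\le\Vert u\Vert_2^2\,K_{t-1}(P)\le48\kappa e^{4\kappa}\big(\bar\Sigma^2+K_{t-1}(P_{t-1})\big).
\end{equation}
Since $\kappa\le1/2400$, it follows that $\theta\theta^{\mathsf T}\le(I+\bar K)/25$. Hence $\Vert(I+\bar K)^{-1}\theta\Vert_2^2\le\theta^{\mathsf T}(I+\bar K)^{-1}\theta\le1/25$. Now $\theta=(I+\bar K)^{-1}\theta+\Pi\theta$ and $0\le\Pi\le I$, so
\begin{equation}
|\theta_j|\le\tfrac15+\sqrt{\Pi_{jj}}\,\Vert\theta\Vert_2.
\label{eq:theta}
\end{equation}
If $|\theta_j|>1/2$, then~\eqref{eq:small} gives $\Pi_{jj}\le12\kappa$ and $\Vert\theta\Vert_2^2\le3\kappa/\alpha$. The right-hand side of~\eqref{eq:theta} is then at most $1/5+6\kappa/\sqrt\alpha=1/5+1/4<1/2$, which is impossible.

\emph{The new cut raises the potential.} Let $A\coloneqq I+\sum_{j<t}\xi_j\xi_j^{\mathsf T}/s_j(x)^2$, acting on $\mathbb R^{m^2}$. By the preceding step, Eqs.~\eqref{eq:small} and~\eqref{eq:u}, and $\alpha\le1$,
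\begin{equation}
u^{\mathsf T}Au=\Vert u\Vert_2^2+\sum_{j<t}\frac{\theta_j^2}{(1+\theta_j)^2}\le2\gamma\Vert\Delta\Vert_2^2+4\Vert\theta\Vert_2^2\le\frac{12\kappa}\alpha=\frac1{48\kappa}.
\end{equation}
The Cauchy--Schwarz inequality gives $s_t(x)^2=4\langle\xi_t,u\rangle^2\le\xi_t^{\mathsf T}A^{-1}\xi_t/(12\kappa)$. The determinant in $V_{t-1}(x,P)$ equals $\det A$, and the one in $V_t(x,P)$ equals $\det(A+\xi_t\xi_t^{\mathsf T}/s_t(x)^2)$. Consequently,
\begin{equation}
V_t(x,P)-V_{t-1}(x,P)\ge\frac12\ln\!\Big(1+\frac{\xi_t^{\mathsf T}A^{-1}\xi_t}{s_t(x)^2}\Big)\ge\frac12\ln(1+12\kappa)\ge3\kappa.
\end{equation}
This contradicts~\eqref{eq:chain}. We conclude that $\Phi_t\ge\Phi_{t-1}+\kappa$.

\subsection{Motion of the centers}

Let $1\le i<j\le t$. Both $v_i$ and $v_j$ lie in $\mathcal C_{i-1}$, and $V_{i-1}(v_j,P_{i-1})\le V_{j-1}(v_j,P_{j-1})$. Lemma~\ref{lem:midpoint} for $V_{i-1}(\cdot,P_{i-1})$ and Eq.~\eqref{eq:nearmin} give
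\begin{equation}
\frac\gamma2h(v_i,v_j)^2\le\Phi_{j-1}-\Phi_{i-1}+2\kappa\le3(\Phi_{j-1}-\Phi_{i-1}).
\end{equation}
The last inequality uses the growth bound just proved. This is~\eqref{eq:centers}.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Correctness.} Consider a phase that starts with error at most $8\delta$. By Section~\ref{sec:analysis}, it ends at some iteration $t\le N$, with weights $w$. Equation~\eqref{eq:motion} gives $f(x_j)\le f(x_t)+2\zeta(t-j)$. For every $x\in\mathcal S_m$ and $1\le j\le t$, Eqs.~\eqref{eq:gibbs} and~\eqref{eq:stationary} then imply that
\begin{align}
\langle H+U(x)\rangle_{\rho(x_j)}-TS(\rho(x_j))&=f(x_j)+\langle g(x_j),x-x_j\rangle\notag\\
&\le f(x_j)+2\nu+s_j(x)+\langle g_j,v_j-x_j\rangle\notag\\
&\le f(x_t)+2\zeta N+s_j(x).
\end{align}
Average these inequalities with the weights $w_j$. Concavity of the entropy, step~6, and $2\zeta N=\delta$ yield
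\begin{equation}
f(x)\le\langle H+U(x)\rangle_{\bar\rho}-TS(\bar\rho)\le f(x_t)+4\delta\qquad\text{for all }x\in\mathcal S_m.
\end{equation}
We have $\max_x\langle U(x)\rangle_{\bar\rho}=r\Vert q-\langle Q\rangle_{\bar\rho}\Vert_{p^*}$. Maximizing over $x$ therefore gives~\eqref{eq:guarantee} with $4\delta$ in place of $\eps$. In particular, the next phase starts with the required error. So does the first phase, because $\Vert g(x)\Vert\le1$ implies that $f$ varies by at most $2$ on $\mathcal S_m$.

\emph{Number of queries.} There are $O(\Lambda)$ phases, and $\delta\ge\eps/8$ in each. By~\eqref{eq:par1}--\eqref{eq:par3}, the quantities $1/\kappa$, $L$, and $\ln(1/\nu)$ are all $O(\Lambda)$, and $N=O\big((\Gamma_\eps\ln m)^{2/3}\Lambda^3\big)$. Each iteration makes $O(\Lambda)$ queries, by Lemma~\ref{lem:triangle}. Multiplying these bounds gives~\eqref{eq:main}. The required accuracy is $\nu=T\delta^2/(1024N^2)$.

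\emph{Classical cost.} For step~6, it suffices to solve the SDP $\max_x\min_js_j(x)$ and its dual to error $\delta/2$. For step~8, it suffices to solve $\min_x\max_YV_t$ and $\max_Y\min_xV_t$ to error $\kappa/2$. These are convex problems in $O(m^2)$ variables with explicit, bounded objectives. Whenever step~8 is reached, $\mathcal C_t$ contains a known point with all slacks at least $2\delta$. Mixing this point with $I/m$ shows that $\mathcal C_t$ contains a ball of radius $\operatorname{poly}(\delta/m)$ in the affine hull of $\mathcal S_m$. The ellipsoid method~\cite{GLS} therefore carries out both steps with $\operatorname{poly}(m,N,1/\delta)$ operations.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Rescale so that $r=J=1$. Let $N$ be the largest even integer not exceeding $1/300$ times the minimum in~\eqref{eq:lower}. We may assume that $N\ge2$. We show that fewer than $N/2$ queries do not suffice.

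Let $u_1,\ldots,u_N\in\mathbb R^c$ be orthonormal, and set $u_{N+1}\coloneqq0$. Take $H=0$ and $q=0$. The system has levels $j=1,\ldots,N$. Level $j$ has degeneracy $d_j$ and charge vector $-a_j$, where
\begin{equation}
d_j\coloneqq b^{j-N},\qquad a_j\coloneqq\tfrac14(u_j-bu_{j+1}-\chi u_1).
\end{equation}
The parameters $b\in\{1/2,1\}$ and $\chi\in[0,1]$ are fixed below. Since $\Vert a_j\Vert_2\le1$, condition~\eqref{eq:J} holds. The objective is $f(\mu)=-T\ln\sum_jd_je^{-a_j\cdot\mu/T}$.

Suppose that $\mu$ is orthogonal to $u_t,\ldots,u_N$. Then all levels $j\ge t$ have the same Boltzmann factor, at any temperature. Moreover, $\sum_{j\ge t}d_j(u_j-bu_{j+1})=d_tu_t$. So the reply to this query depends only on $u_1,\ldots,u_t$.

An adversary can therefore choose $u_t$ after seeing query $t$, orthogonal to all queries so far and to $u_1,\ldots,u_{t-1}$. When the algorithm stops, the adversary chooses the remaining vectors orthogonal to all queries and to the output. This is possible because $c\ge2N$. All replies are consistent with the final system, and $u_j\cdot\hat\mu=0$ for $j>N/2$.

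\emph{The case $T\le\eps$.} Take $b=1/2$ and $\chi=0$. Since $a_N\cdot\hat\mu=0$, we have $f(\hat\mu)\le0$. The unit vector $\mu=N^{-1/2}\sum_ju_j$ satisfies $a_j\cdot\mu\ge1/(8\sqrt N)$ for all $j$, and $\sum_jd_j<2^N$. By the choice of $N$,
\begin{equation}
F_{T,r}\ge\frac1{8\sqrt N}-TN\ge\frac1{16\sqrt N}>\eps.
\end{equation}

\emph{The case $\eps<T$.} Take $b=1$ and $\chi=(1-\vartheta)/N$, where $\vartheta\coloneqq\min\{1,1/(8TN^{3/2})\}$. Let $y_j\coloneqq(u_j-u_{j+1})\cdot\mu$. The mean of these numbers is $\bar y=u_1\cdot\mu/N$, and
\begin{equation}
f(\mu)+T\ln N=\frac{\vartheta\bar y}4-T\ln\Big(\frac1N\sum_je^{-(y_j-\bar y)/(4T)}\Big).
\label{eq:caseB}
\end{equation}
The vector $\mu=N^{-3/2}\sum_j(N+1-j)u_j$ has norm at most one, and all of its $y_j$ equal $N^{-3/2}$. At this vector,~\eqref{eq:caseB} equals $\vartheta/(4N^{3/2})$.

At $\hat\mu$, the last $N/2$ of the $y_j$ vanish, so the first $N/2$ have mean $2\bar y$. By Jensen's inequality,~\eqref{eq:caseB} is at most $T(\vartheta z-\ln\cosh z)$, where $z=\bar y/(4T)$. We have
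\begin{equation}
\sup_z(\vartheta z-\ln\cosh z)=\frac{1+\vartheta}2\ln(1+\vartheta)+\frac{1-\vartheta}2\ln(1-\vartheta)\le\vartheta^2.
\end{equation}
Therefore
\begin{equation}
F_{T,r}-f(\hat\mu)\ge\frac\vartheta{4N^{3/2}}-T\vartheta^2\ge\frac\vartheta{8N^{3/2}}=\min\Big\{\frac1{8N^{3/2}},\frac1{64TN^3}\Big\}>\eps,
\end{equation}
where the last step uses $64N^3<1/(T\eps)<1/\eps^2$.

\section{Proof of Theorem~\ref{thm:rounds}}
\label{app:rounds}

We use the following bound~\cite[Lemma~2.2]{Cap}. If $u$ is a uniformly random unit vector in $\mathbb R^k$ and $\Vert y\Vert_2\le\beta$, then
\begin{equation}
\Pr[|u\cdot y|>1]\le2e^{-k/(2\beta^2)}.
\label{eq:cap}
\end{equation}

\subsection{Two systems with different energies}

Define
\begin{equation}
\Theta\coloneqq(10M)^{12},\qquad k\coloneqq\left\lfloor\min\left\{\frac{\ln(d/2)}{\ln\Theta},\frac1{(24\eps)^2}\right\}\right\rfloor,\qquad\ell\coloneqq\big\lfloor(72\eps^2k)^{-1/3}\big\rfloor,\qquad N\coloneqq k\ell.
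\end{equation}
Then $k\ge1$, $\ell\ge2$, $N\le\eps^{-2}\le M^2$, and $N=\Omega((k/\eps)^{2/3})$. It suffices to rule out algorithms with at most $N-1$ rounds.

Let $u_0,\ldots,u_N$ be a uniformly random orthonormal family in $\mathbb R^c$, and set $b\coloneqq1-1/\ell$ and $q=0$. There is one special basis state, with energy $3\eps$ and zero charge. All other basis states have energy zero and are divided into levels $0,\ldots,N$. Level $j$ has charge vector $-a_j$, where
\begin{equation}
a_0\coloneqq\frac{u_0}{2\ell},\qquad a_j\coloneqq\frac{u_j-bu_{j-1}}2\quad(1\le j\le N).
\end{equation}
For $j\ge1$, level $j$ has degeneracy $d_j\coloneqq\Theta^{k-\lceil j/\ell\rceil}$. Level zero contains all remaining states. Thus $d-d_0\le1+N\Theta^{k-1}$ and $d_0\ge\Theta^k$. The basis labels $z$ are assigned to the states by a uniformly random permutation.

Call this system A. System B is identical, except that $a_N$ is replaced by zero. Both are feasible and satisfy~\eqref{eq:J}. In system B we have $E=0$, and $\mu=0$ attains~\eqref{eq:radius}. In system A, the vector $\mu^*=6\eps\ell\sum_{j=0}^Nu_j$ satisfies
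\begin{equation}
H-\mu^*\cdot Q=3\eps I,\qquad\Vert\mu^*\Vert_2^2\le72\eps^2k\ell^3\le1.
\end{equation}
So $E=3\eps$, and~\eqref{eq:radius} holds. An estimate of $E$ within $\eps$ distinguishes the two systems. We choose between them by a fair coin.

\subsection{Later levels are hidden}

Let $1\le t<N$, and suppose that a pair $(T,\mu)$ satisfies
\begin{equation}
|u_j\cdot\mu|\le T\qquad\text{for all }j\ge t.
\label{eq:blind}
\end{equation}
Define $\lambda_0\coloneqq b^t$ and $\lambda_j\coloneqq b^{t-j}/\ell$ for $1\le j\le t$. These numbers sum to one, and $\sum_j\lambda_ja_j=u_t/(2\ell)$. The indices $j\le\max\{0,t-\ell\}$ have total weight $b^{\min\{t,\ell\}}\ge1/4$, and each of them has $d_j\ge\Theta d_t$. The remaining indices $j\le t$ have $d_j\ge d_t$. Since the partition function is at least each of its terms,
\begin{equation}
\ln Z_T(\mu)\ge\sum_{j=0}^t\lambda_j\Big(\ln d_j-\frac{a_j\cdot\mu}T\Big)\ge\ln d_t+\frac14\ln\Theta-1.
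\end{equation}
For $j>t$ we have $d_j\le d_t$ and $|a_j\cdot\mu|\le T$. In both systems, the total probability of the levels $j>t$ in $\rho_T(\mu)$ is therefore at most
\begin{equation}
e^2N\Theta^{-1/4}\le\frac1{100M}.
\label{eq:hidden}
\end{equation}

\subsection{Removing the queries to the input}

A copy of a diagonal thermal state is a random classical label $z$. We call such a label \emph{delivered}, and we give the algorithm its list $e_z$ for free. Modify the experiment so that every input query treats all undelivered labels as if they belonged to level zero.

In the modified experiment, condition on the coin, the vectors $u_j$, the delivered labels and their levels, and the algorithm's measurement outcomes. The assignment of the undelivered labels is still uniform. Indeed, neither the partition functions nor the modified queries depend on it. So if the label register were measured just before a given input query, the probability of finding an undelivered label outside level zero would be at most
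\begin{equation}
\frac{d-d_0}{d-M}\le\frac{2M^2}\Theta\eqqcolon\eta.
\end{equation}

The true and modified queries agree on all other labels. Purify both experiments, keeping the record of delivered labels in an environment register, and replace the queries one at a time as in~\cite{BBBV}. For a fixed system, each replacement moves the final vector by at most twice the square root of the corresponding probability in the modified experiment. Averaging over the system and using Jensen's inequality, we find that the success probability changes by at most $2M\sqrt\eta<0.01$.

\subsection{One level per round}

The algorithm now learns about the system only through $u_0$ and its classical samples. Modify the experiment once more: in round $t$, draw each sample conditioned on its not belonging to a level $j>t$.

In this final experiment, the samples of round $t$ depend on the vectors only through $u_0,\ldots,u_t$. Since $t<N$, they do not depend on the coin. The algorithm therefore guesses the coin with probability at most $1/2$.

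Given $u_0,\ldots,u_{t-1}$, the pairs submitted in round $t$ are independent of $u_t,\ldots,u_N$. Each of those vectors is conditionally uniform on the unit sphere of a space of dimension at least $c-N$. By~\eqref{eq:cap}, the probability that some submitted pair violates~\eqref{eq:blind} is at most
\begin{equation}
2MN\,e^{-(c-N)/(2\beta^2)}\le0.01.
\end{equation}
As long as no violation has occurred,~\eqref{eq:hidden} lets us couple each sample with its unconditioned version, with failure probability at most $1/(100M)$. Adding the three errors, the original algorithm guesses the coin with probability at most $0.53<2/3$. This proves the claim for $p=2$.

For $p=1$ we use the same systems. We have $\Vert\mu^*\Vert_1\le\sqrt c$. By~\eqref{eq:cap} and a union bound, every entry of every $u_j$ has magnitude at most $\sqrt{2\ln(200c^2)/c}$, except with probability $0.01$. On this event,~\eqref{eq:J} holds with $r=\sqrt c$ and $J=\sqrt{2\ln(200c^2)}$. A correct algorithm would then guess the coin with probability at least $2/3-0.01>0.53$, which is again impossible.

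\end{document}
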